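# Minimum-data Learning without Grid Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary tasks can replace many main-task labels, but only if they are weighted well, and searching over $K$ weights takes exponential time. We determine how much main-task data is needed when this search is not allowed, for linear prediction with arbitrary convex Lipschitz auxiliary losses. The answer involves a gradient-matching distance $\Delta_A$, where $A$ is the total auxiliary weight. One run of a first-order reweighting algorithm reaches excess risk $\varepsilon^2$ at noise level $\sigma$ from about $(1+\sigma^2/\varepsilon^2)\min_A(\Delta_A+A\sqrt{\log K})$ examples. For noiseless Gaussian data the constant in front of $\Delta_A$ is arbitrarily close to one. Under a non-degeneracy condition, the algorithm therefore reaches the sharp threshold below which every weighting fails, even one chosen in hindsight. We also prove that the overhead $A\sqrt{\log K}$ is unavoidable for learners making at most $\exp(K^{0.99})$ queries to the auxiliary losses, although exhaustive search avoids it.

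## 1 Introduction

When labels are scarce, it is common to train on auxiliary losses as well, such as losses on source domains, consistency penalties and structural regularizers. How many labels this saves depends on the weights of these losses.

Shi et al. [1] proposed to adjust the weights during a single run so as to minimize the data requirement of the main task. They measure this requirement by an information quantity due to Baxter [2], and approximate it by a distance between main and auxiliary gradients. Their analysis concerns these surrogates. It leaves open how many examples are needed, and whether one run can do as well as a grid search.

Other work answers parts of the question. Exhaustive search has statistical guarantees but takes time exponential in $K$ [3]. Gradient-based reweighting is fast [4–7], but is not known to reach the data requirement of the best weights. Convex geometry computes that requirement exactly [8–11], but assumes that the weights, or the auxiliary losses of the unknown solution, are given.

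In this work, we answer the question for convex auxiliary losses. The starting observation is that *a learner can obtain the benefit of the best weights without finding them*. It suffices to find a model that is nearly as good as the unknown solution on every loss, since such a model is nearly as good under all weightings at once. We show that one training run does this accurately enough to reach the threshold of the best weights, up to an explicit overhead. We then show that the overhead is optimal. The results require no smoothness, strong convexity or separability of the auxiliary losses.

## 2 Learning with Minimal Data through Pareto Domination

The main task provides $n$ independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$. Inputs are whitened, so $\mathbb E\,xx^\top=I$. The best linear predictor is $\theta^*=\mathbb E\,xy$, and the excess squared risk of $\theta$ is $\|\theta-\theta^*\|^2$. Put $\xi=y-\langle x,\theta^*\rangle$ and $\sigma^2=\mathbb E\xi^2$. We assume the sub-Gaussian bounds
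$$\|\langle x,v\rangle\|_{\psi_2}\le B\|v\|\ \text{ for all }v,\qquad \|\xi\|_{\psi_2}\le B\sigma .$$
The residual $\xi$ may depend on $x$, so the linear model may be misspecified. Unless stated otherwise, $c,C>0$ are constants depending only on $B$.

The auxiliary losses $L_1,\dots,L_K:\mathbb R^d\to\mathbb R$ are convex and scaled to be 1-Lipschitz. Examples are logistic losses on source data and distances to source models in any norm. Our algorithm needs only *stochastic subgradients*: random vectors of norm at most one whose conditional mean is a subgradient.

The learner knows $B$, $\sigma$, and a point $\theta^{(0)}$ with $\|\theta^{(0)}-\theta^*\|\le R_0$. For an accuracy $\varepsilon<R_0$ and a failure probability $\delta\in(0,1)$, set
$$S=\lceil\log_2(R_0/\varepsilon)\rceil,\qquad \ell=\log(8KS/\delta),\qquad \Lambda=S\ell .$$

### 2.1 How Much Data Do the Best Weights Need

Let $g\sim N(0,I_d)$. For a weight budget $A\ge0$, define the *gradient-matching distance*
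$$\Delta_A=\mathbb E\min\Big\{\Big\|g-\sum_k\alpha_kv_k\Big\|^2:\ \alpha\ge0,\ \|\alpha\|_1\le A,\ v_k\in\partial L_k(\theta^*)\Big\}.\tag{1}$$
For Gaussian inputs and independent Gaussian noise, $g$ has exactly the law of the gradient of the training loss $\|X\theta-y\|$ at $\theta^*$. So (1) is the gradient-matching objective of [1], evaluated at the solution. Its limit
$$N^*=\lim_{A\to\infty}\Delta_A$$
is a statistical dimension in the sense of [9]. Theorem 2 shows that it is the data requirement for exact recovery.

At a positive accuracy $r$, the curvature of the losses can also help. To capture this, define
$$D(u)=\max\Big\{0,\ \max_k\,[L_k(\theta^*+u)-L_k(\theta^*)]\Big\},$$
$$\omega_{A,r}(g)=\max_{\|u\|\le1}\Big\{\langle g,u\rangle-\frac ArD(ru)\Big\},\qquad \Delta_{A,r}=\mathbb E\,\omega_{A,r}(g)^2 .\tag{2}$$
We always have $\Delta_{A,r}\le\Delta_A$ (Appendix A.1).

### 2.2 Our Approach

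A learner that knew the numbers $L_k(\theta^*)$ could fit the data subject to $L_k(\theta)\le L_k(\theta^*)$ for all $k$ [10, 11]. There are three obstacles to imitating it.

- **Unknown Levels (O1).** The numbers $L_k(\theta^*)$ are nonlinear functions of the vector we want to learn.
- **Unknown Scale (O2).** We do not know how to balance the main loss against the auxiliary losses.
- **Limited Precision (O3).** Averages of $m$ examples have error $m^{-1/2}$, while $\varepsilon$ may be exponentially small.

**Unknown Levels (O1).** If $v\in\partial L_k(\theta)$, convexity gives
$$L_k(\theta)-L_k(\theta^*)\le\langle v,\theta-\theta^*\rangle=\mathbb E\big\langle v,(\langle x,\theta\rangle-y)x\big\rangle .$$
The right side is the inner product of an auxiliary gradient with the main gradient, and one fresh example estimates it without bias. We raise the weights of the tasks for which it is positive. This principle comes from hypothesis selection [12–14].

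**Lemma 1** (informal version). *Suppose that $\theta^*$ lies in a known ball of radius $R$. After $m$ reweighted gradient steps, each using one fresh example, the average iterate $\bar\theta$ satisfies $L_k(\bar\theta)\le L_k(\theta^*)+C(R+\sigma)\sqrt{\ell/m}$ for all $k$.*

**Unknown Scale (O2).** We treat the main training loss as one more task in Lemma 1. The budget $A$ then appears only in the analysis. We use the unsquared loss, as in [15], because its Lipschitz constant is small enough even when $n\ll d$.

**Limited Precision (O3).** The slack in Lemma 1 shrinks with $R$. We show that it is already small enough to halve the distance to $\theta^*$, and then restart in a smaller ball.

### 2.3 Algorithm

Below, $\Pi_\Theta$ is the projection onto $\Theta$, $\operatorname{clip}$ is the projection onto $[-1,1]$, and $C_0$ is a sufficiently large constant depending on $B$.

**Algorithm 1: ARPD (Auxiliary Reweighting by Pareto Domination)**, with parameter $\eta\in(0,1]$.

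1. Let $m=\lfloor\eta n/(8S)\rfloor$ and set aside $Sm$ examples. Collect the other $n_0$ examples in $(X,y)$, and let $L_0(\theta)=\|X\theta-y\|$.
2. For each stage $j=1,\dots,S$:
   - Let $R=2^{S-j+1}\varepsilon$, and let $\Theta$ be the ball of radius $R$ around $\theta^{(j-1)}$. Put
   $$V=C_0(R+\sigma),\qquad G=C_0\Big(\sqrt{d+\ell}+\frac{\sqrt n\,R}{R+\sigma}\Big).$$
   - Let $f_0=L_0/G$ and $f_k=L_k$ for $k\ge1$. Start from $\theta_1=\theta^{(j-1)}$ and the uniform distribution $\alpha_1$ on $\{0,\dots,K\}$.
   - For $t=1,\dots,m$, obtain stochastic subgradients $v_{t,k}$ of $f_k$ at $\theta_t$. Take an unused set-aside example $(x_t,y_t)$, put $g_t=(\langle x_t,\theta_t\rangle-y_t)x_t$, and update
   $$\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\frac{2R}{\sqrt m}\sum_{k=0}^K\alpha_{t,k}v_{t,k}\Big),\qquad \alpha_{t+1,k}\propto\alpha_{t,k}\exp\operatorname{clip}\Big(\frac{\sqrt{\ell/m}}{V}\langle v_{t,k},g_t\rangle\Big).\tag{3}$$
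   - Set $\theta^{(j)}=\frac1m\sum_{t=1}^m\theta_t$.
3. Return $\hat\theta=\theta^{(S)}$.

The run has at most $n/8$ steps. Each uses one subgradient per task and $O((n+K)d)$ arithmetic operations.

## 3 Guarantees

Sec. 3.1 bounds the data requirement of ARPD, and Sec. 3.2 shows that the bound is optimal. Sec. 3.3 relates it to the information objective of [1], and Sec. 3.4 treats arbitrary input distributions. The proofs are in the Appendix.

### 3.1 ARPD Reaches the Data Requirement of the Best Weights

**Theorem 1.** *ARPD satisfies $\|\hat\theta-\theta^*\|\le\varepsilon$ with probability at least $1-\delta$ if either of the following holds for some $A\ge0$.*

*(a) $\eta=1$ and*
$$n\ge C\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\big(\Delta_{A,\varepsilon}+A\sqrt\Lambda+\Lambda\big).$$

*(b) $x\sim N(0,I_d)$, $\sigma\le c\eta\varepsilon$, and*
$$n\ge(1+\eta)\Delta_{A,\varepsilon}+C\eta^{-3}\big(A\sqrt\Lambda+\Lambda\big).$$

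We compare this with *joint training* on all $n$ examples. This means minimizing $\|X\theta-y\|^2+\sum_k\alpha_kL_k(\theta)$, or minimizing $\sum_k\alpha_kL_k(\theta)$ subject to $X\theta=y$. Let
$$P=\operatorname{conv}\bigcup_k\partial L_k(\theta^*),\qquad \mu=\operatorname{dist}(0,P).$$
The condition $\mu>0$ says that $\theta^*$ does not already minimize some mixture of the auxiliary losses.

**Theorem 2.** *Let $x\sim N(0,I_d)$, $\sigma=0$ and $\mu>0$. Then $N^*\ge\mu^2(d-1)/4$, and each of the following holds with probability at least $1-\delta$.*

*(a) If $n<N^*-\sqrt{8d\log(4/\delta)}$, there is $\kappa>0$ such that every solution of joint training, for every nonzero $\alpha\ge0$, is at distance at least $\kappa$ from $\theta^*$.*

*(b) If $n\ge(1+\eta)N^*+C\eta^{-3}\big(\sqrt{d\Lambda}/\mu+\Lambda\big)$, ARPD returns a point within $\varepsilon$ of $\theta^*$.*

Part (a) follows from the theory of [9]. It covers weights chosen with knowledge of both the sample and $\theta^*$. Part (b) shows that a single run reaches this threshold. If $\mu$ is bounded below and $\Lambda=o(d)$, then $(1+o(1))N^*$ examples suffice. This allows both $K$ and $R_0/\varepsilon$ to be as large as $\exp(d^{0.49})$.

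As an example with small $\mu$, split the coordinates into $K$ equal groups. Source $k$ supplies an estimate for group $k$, and $L_k$ is $\sqrt{K/d}$ times the $\ell_1$ distance to that estimate. Each source is wrong on an unknown fraction of its group, at least a constant $\beta>0$. Subgradients of different tasks are orthogonal and have squared norm at least $\beta$, so $\mu\ge\sqrt{\beta/K}$. On the wrong coordinates they span only $K$ dimensions, so $N^*\ge\beta d-K$. Hence ARPD needs only $(1+o(1))N^*$ examples whenever $K\Lambda=o(d)$.

### 3.2 The Overhead of ARPD is Unavoidable

Let $\mathcal I(\Delta,A)$ be the class of instances with $x\sim N(0,I_d)$, independent noise $\xi\sim N(0,\sigma^2)$, $\|\theta^*\|\le6\varepsilon$, and $\Delta_A\le\Delta$. A *query* at a point returns the values and full subdifferentials of all $K$ losses there. A learner may be randomized, may query adaptively, and may output any vector. It *succeeds* if $\|\hat\theta-\theta^*\|\le\varepsilon$ with probability at least $2/3$ on every instance of the class.

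**Theorem 3.** *For each $\gamma\in(0,1)$ there are $c_\gamma,K_\gamma>0$ with the following property. Let $K_\gamma\le K\le\sqrt d$, $A\ge4\sqrt d$, $\Delta\ge1$, $\sigma\ge0$ and $\varepsilon>0$, and put*
$$n^\circ=\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\min\big\{d,\ \Delta+A\sqrt{\log K}\big\}.$$

*(a) No learner with at most $c_\gamma n^\circ$ examples and at most $\exp(K^{1-\gamma})$ queries succeeds.*

*(b) ARPD succeeds with $Cn^\circ$ examples and $Cn^\circ$ queries.*

*(c) With unrestricted access to the losses, $C(1+\sigma^2/\varepsilon^2)(\Delta+K\log A)$ examples suffice.*

Thus $n^\circ$ is the minimax data requirement, up to constants, for every query budget between $Cn^\circ$ and $\exp(K^{1-\gamma})$. The gap to exhaustive search can be large. With $\sigma=0$, $\Delta=1$, $A=d$ and $K=\lceil\log^3d\rceil$, exhaustive search needs $O(\log^4d)$ examples. Every learner making polynomially many queries needs $\Omega(d)$.

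### 3.3 ARPD Meets the Information Bound without a Partition Function

Shi et al. regard $p_\alpha\propto\exp(-\sum_k\alpha_kL_k)$ as a prior for the main task. At resolution $\varepsilon$, the information needed to specify $\theta^*$ under this prior is
$$I_\alpha=D_{\rm KL}\big(N(\theta^*,\varepsilon^2I/d)\,\big\|\,p_\alpha\big).$$
Let $\zeta\sim N(0,\varepsilon^2I/d)$. If $\theta^*$ is drawn from a true prior, then $\mathbb EI_\alpha$ equals $D_{\rm KL}(\operatorname{law}(\theta^*+\zeta)\,\|\,p_\alpha)$ plus the mutual information between $\theta^*$ and $\theta^*+\zeta$. This is the finite-resolution form of the divergence-plus-entropy objective of [1, 2].

**Corollary 4.** *Run ARPD with $\eta=1$, evaluating the auxiliary subgradients at $\theta_t+\zeta_t$ for independent copies $\zeta_t$ of $\zeta$. Then $\|\hat\theta-\theta^*\|\le\varepsilon$ with probability at least $1-\delta$ if*
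$$n\ge C\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big(I_\alpha+(\varepsilon\|\alpha\|_1)^{2/3}\Lambda^{1/3}+\Lambda\Big)$$
*for some $\alpha\ge0$ such that $p_\alpha$ is normalizable.*

The algorithm uses neither the true prior, nor samples from $p_\alpha$, nor its partition function. These are the three obstacles identified in [1].

### 3.4 Domination Extends to Arbitrary Inputs

Consider semi-supervised learning on an arbitrary pool of $N$ inputs. A predictor is a vector $f\in[0,1]^N$, with norm $\|f\|_N^2=\frac1N\sum_if_i^2$. An example is a uniform index $i$ with a label $y\in[0,1]$ of conditional mean $f_i^*$. Let $\mathcal F\subseteq[0,1]^N$ be a closed convex model class containing $f^*$, and let the $L_k$ be convex and 1-Lipschitz for $\|\cdot\|_N$. Define
$$\mathcal F_\tau=\{f\in\mathcal F:\ L_k(f)\le L_k(f^*)+\tau\text{ for all }k\},\qquad \mathfrak R_n(\mathcal F_\tau)=\mathbb E\sup_{f\in\mathcal F_\tau}\frac1n\sum_{j=1}^n\epsilon_jf_{i_j},$$
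where the $\epsilon_j$ are independent random signs.

**Theorem 5.** *Let $\tau=8\sqrt{\log((2K+3)n)/n}$. Given $2n$ examples, one stage of the updates (3) over $\mathcal F$ produces $\hat f$ with*
$$\mathbb E\|\hat f-f^*\|_N^2\le4\mathfrak R_n(\mathcal F_\tau)+2\tau\sqrt{1+N/n}+1/n .$$

The first term is the usual bound for a learner that is told every $L_k(f^*)$ to accuracy $\tau$. The remainder tends to zero once $n$ exceeds $\sqrt N$ by logarithmic factors.

## 4 Related Work

**Adaptive Weighting of Tasks.** Gradient inner products are used for reweighting in [4–6], with exponentiated updates in [5, 6]. Our update is closest to these. It differs from the ARML update of [1], for which we claim no guarantee. Das et al. [7] study the convergence of bilevel data mixing with strongly convex losses. Mansour et al. [3] obtain guarantees relative to the best source mixture by searching a cover of the simplex.

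**Combining Convex Regularizers.** The sample threshold for a given regularizer is established in [8, 9]. Oymak et al. [10] and Kliesch et al. [11] study the best combination of several norms, assuming that their values at the signal are known. Data-driven tuning is understood for special families, such as the Lasso [16] and ordered linear smoothers [17]. To our knowledge, Theorem 2 gives the first polynomial-time method that reaches the optimal threshold for a growing number of general convex losses, and Theorem 3 gives the first matching lower bound. Theorem 5 is in the spirit of the compatibility framework of Balcan and Blum [18].

**Domination and Hypothesis Selection.** Bousquet et al. [12] construct a distribution that is nearly as close to each candidate as the unknown distribution is. Kale et al. [13] and Aamand et al. [14] give multiplicative-weights algorithms for this task. In particular, [13] uses one sample per round and allows general convex functions that are Lipschitz in $\ell_1$. Lemma 1 is a Euclidean counterpart, proved with a clipped primal-dual scheme as in [19]. What we add is the localized analysis that turns domination into a sharp data requirement, and the proof that its cost is optimal. Restarts, and hiding one branch of a maximum from an oracle, are classical devices [20]. The variational step in Corollary 4 is standard in PAC-Bayesian analysis [21].

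## 5 Conclusion

For convex auxiliary losses, the data requirement of efficient reweighting is a gradient-matching distance plus an overhead proportional to the total weight. One training run attains it, and in the worst case only a nearly exponential number of queries can improve on it.

The results do not cover nonconvex losses of a shared deep backbone. The leading constant is sharp only for Gaussian inputs and small noise. At a fixed positive accuracy our bound is optimal in the minimax sense, and on a particular instance some weighting may do better.

## Broader Impact

This work is theoretical. Removing weight searches can save labels and computation, but the guarantees should not be assumed outside the stated conditions.

## A Proofs

### A.1 Tools

Write $w(T)=\mathbb E\sup_{u\in T}\langle g,u\rangle$ for the Gaussian width. We use three published results.

**Fact 1** ([22], Theorems 1.3 and 4.1). *Let $\tilde X$ have $n$ independent isotropic rows of sub-Gaussian norm at most $2B$, and put $Z(z)=\|\tilde Xz\|-\sqrt n\|z\|$. For a bounded set $T$ and $t\ge1$, with probability at least $1-e^{-t}$,*
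$$\sup_{z,z'\in T}|Z(z)-Z(z')|\le C\big(w(T)+\sqrt t\operatorname{diam}T\big).$$

**Fact 2** ([23], with Gaussian concentration). *Let $X$ be an $n\times d$ standard Gaussian matrix, and let $T$ be a closed subset of the sphere of radius $r$. With probability at least $1-e^{-t}$, every $u\in T$ satisfies $\|Xu\|\ge r(\sqrt n-1-\sqrt{2t})-w(T)$.*

**Fact 3** ([9], Theorem I). *Let $X$ be as in Fact 2, and let $\mathcal C$ be a closed convex cone. If $n\le\mathbb E\|\Pi_{\mathcal C}g\|^2-\sqrt{8d\log(4/\delta)}$, then $\mathcal C\cap\ker X\ne\{0\}$ with probability at least $1-\delta$.*

We also need some properties of (2). The function $D$ is convex, with $0\le D(u)\le\|u\|$. Hence $D(ru)/r$ is nondecreasing in $r$. Since $\omega_{A,r}\ge0$, it follows that $\Delta_{A,r}$ is nonincreasing in $r$.

If $v=\sum_k\alpha_kv_k$ is feasible in (1), convexity gives $\langle v,u\rangle\le AD(ru)/r$. Hence $\omega_{A,r}(g)\le\|g-v\|$, and so $\Delta_{A,r}\le\Delta_A$.

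Finally, $\|g\|\le A+\omega_{A,r}(g)$, and $\langle g,u\rangle\le r\,\omega_{A,r}(g)+AD(u)$ whenever $\|u\|\le r$. Therefore
$$\sqrt d\le A+\sqrt{\Delta_{A,r}},\qquad w\big(\{u:\|u\|\le r,\ D(u)\le\tau\}\big)\le r\sqrt{\Delta_{A,r}}+A\tau .\tag{4}$$

### A.2 Full Version and Proof of Lemma 1 (O1)

**Lemma 1** (formal version). *Let $\Theta$ be a closed convex set of diameter at most $2R$ containing $\theta_1$ and $\theta^*$. Let $f_0,\dots,f_K$ be convex, and let $\ell\ge\max\{1,\log(K+1)\}$. Run (3) from uniform weights, with stochastic subgradients of norm at most one. Suppose that, conditionally on the past and on $(v_{t,k})_k$,*
$$\mathbb E g_t=\theta_t-\theta^*,\qquad \mathbb E\langle v,g_t\rangle^2\le V^2\ \text{ for all }\|v\|\le1 .$$
*Then, with probability at least $1-(2K+3)e^{-\ell}$, the average $\bar\theta$ of $\theta_1,\dots,\theta_m$ satisfies*
$$f_k(\bar\theta)-f_k(\theta^*)\le5(R+V)\sqrt{\ell/m}\qquad(0\le k\le K).$$

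*Proof.* Put $a_{t,k}=\langle v_{t,k},\theta_t-\theta^*\rangle$ and $\bar a_t=\sum_k\alpha_{t,k}a_{t,k}$. Since projection is nonexpansive,
$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-\frac{4R}{\sqrt m}\bar a_t+\frac{4R^2}m .$$
Summing over $t$ gives $\sum_t\bar a_t\le2R\sqrt m$.

Let $\lambda=\sqrt{\ell/m}/V$ and $c_{t,k}=\operatorname{clip}(\lambda\langle v_{t,k},g_t\rangle)$. We have $e^z\le1+z+\frac34z^2$ on $[-1,1]$, and $|\operatorname{clip}(z)-z|\le z^2/4$ on $\mathbb R$. Together these give $e^{\pm\operatorname{clip}(z)}\le1\pm z+z^2$ for all $z$. Under the conditioning in the statement, it follows that
$$\mathbb E\,e^{\pm c_{t,k}}\le1\pm\lambda a_{t,k}+\ell/m .$$

Let $W_t=\sum_k\exp(\sum_{i\le t}c_{i,k})$, so that $W_t/W_{t-1}=\sum_k\alpha_{t,k}e^{c_{t,k}}$. By the last display, the processes
$$\frac{W_t}{K+1}\exp\Big(-\sum_{i\le t}\big(\lambda\bar a_i+\tfrac\ell m\big)\Big)\qquad\text{and}\qquad\exp\Big(\sum_{i\le t}\big(\lambda a_{i,k}-c_{i,k}-\tfrac\ell m\big)\Big),\quad 0\le k\le K,$$
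are supermartingales starting at one. By Markov's inequality, all are at most $e^\ell$ at time $m$, except with probability $(K+2)e^{-\ell}$. On this event, for every $k$,
$$\lambda\sum_ta_{t,k}-2\ell\le\sum_tc_{t,k}\le\log W_m\le\lambda\sum_t\bar a_t+3\ell .$$
Thus $\sum_ta_{t,k}\le2R\sqrt m+5V\sqrt{m\ell}$.

The mean of $a_{t,k}$ given the past is at least $f_k(\theta_t)-f_k(\theta^*)$, and $|a_{t,k}|\le2R$. By the Azuma–Hoeffding inequality,
$$\sum_t[f_k(\theta_t)-f_k(\theta^*)]\le\sum_ta_{t,k}+R\sqrt{8m\ell}$$
for all $k$, except with probability $(K+1)e^{-\ell}$. Divide by $m$, apply Jensen's inequality, and use $2+\sqrt8<5$. ∎

### A.3 Proof of Theorem 1 (O2, O3)

Write $\Delta=\Delta_{A,\varepsilon}$ and $b=\sqrt{d+\ell}$. Under either hypothesis, $m\ge\eta n/(16S)$ and $(1-\eta/8)n\le n_0\le n$.

Let $\tilde X$ have rows $(x_i,\xi_i/\sigma)$, one for each training example. If $\sigma=0$, use independent random signs as the last column. Since $\mathbb E\,x\xi=0$, the rows are isotropic and Fact 1 applies. Moreover,
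$$L_0(\theta^*+u)=\|\tilde X(u,-\sigma)\| .$$
Put $E(u)=L_0(\theta^*+u)-L_0(\theta^*)$.

**Step 1: the normalizer $G$ is valid.** Apply Fact 1 to the unit ball, and to the pair consisting of $0$ and the last basis vector. Except with probability $2e^{-\ell}$, we get $|Z(z)|\le Cb\|z\|$ for all $z$, and
$$\|\tilde X\|\le\sqrt n+Cb,\qquad\|\tilde X^\top\tilde X-n_0I\|\le C(b\sqrt n+b^2),\qquad L_0(\theta^*)\le C\sigma\sqrt n .\tag{5}$$

We claim that on this event, every subgradient of $L_0$ at $\theta^*+u$ with $\|u\|\le2R$ has norm at most $G$. Fix a large constant $C'$. If $R\ge\sigma$ or $n\le C'b^2$, the claim follows from the first bound in (5).

Otherwise, put $z=(u,-\sigma)$. Then $\|\tilde Xz\|\ge\sqrt n\|z\|/2>0$, and the gradient consists of the first $d$ coordinates of $\tilde X^\top\tilde Xz/\|\tilde Xz\|$. By (5), its norm is at most
$$\frac{n\|u\|+Cb\sqrt n\|z\|}{\sqrt n\|z\|/2}\le\frac{4\sqrt nR}\sigma+2Cb\le G .$$

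**Step 2: domination.** Consider a stage with $\theta^*\in\Theta$, and condition on the training set and the earlier stages. We have $\mathbb Eg_t=\theta_t-\theta^*$. The Cauchy–Schwarz inequality and the sub-Gaussian bounds give $\mathbb E\langle v,g_t\rangle^2\le C(2R+\sigma)^2\le V^2$ for $\|v\|\le1$. By Lemma 1, except with probability $(2K+3)e^{-\ell}$, the vector $\bar u=\theta^{(j)}-\theta^*$ satisfies
$$D(\bar u)\le\tau,\qquad E(\bar u)\le G\tau,\qquad\text{where }\tau=5(R+V)\sqrt{\ell/m}.\tag{6}$$

Put $r=R/2\ge\varepsilon$ and $\rho=1+\sigma/r$. Then $\tau/r\le C\rho\sqrt{\Lambda/(\eta n)}$. By (4), $b\le A+\sqrt\Delta+\sqrt\ell$. Either hypothesis gives $\sqrt\Delta+\sqrt\ell\le C\sqrt n/\rho$. Hence $G\le C(A+\sqrt n/\rho)$, and
$$\frac{(A+G)\tau}r\le C\Big(A\rho\sqrt{\frac\Lambda{\eta n}}+\sqrt{\frac\Lambda\eta}\Big).\tag{7}$$

**Step 3: the error is halved.** The set $T=\{u:\|u\|\le r,\ D(u)\le\tau\}$ is deterministic and contains $0$. By (4), $w(T)\le r\sqrt\Delta+A\tau$. We show that, except with probability $e^{-\ell}$,
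$$E(u)>G\tau\qquad\text{for all }u\in T\text{ with }\|u\|=r.\tag{8}$$
This implies $\|\bar u\|\le r$. Otherwise $r\bar u/\|\bar u\|$ would also satisfy (6), because $D$ and $E$ are convex and vanish at zero, and this would contradict (8).

In case (a), let $\varphi(r)=\sqrt{r^2+\sigma^2}-\sigma$, which is at least $r/(2\rho)$. Fact 1 applied to $T\times\{-\sigma\}$ gives, for all $u$ as in (8),
$$\frac{E(u)}r\ge\frac{\sqrt{n_0}}{2\rho}-C\Big(\sqrt\Delta+\frac{A\tau}r+\sqrt\ell\Big).\tag{9}$$
By (7), statement (8) holds once $\sqrt n/\rho\ge C(\sqrt\Delta+\sqrt\Lambda+A\rho\sqrt{\Lambda/n})$. This follows from the hypothesis, since $\rho^2\le2(1+\sigma^2/\varepsilon^2)$.

In case (b), we have $\rho\le2$ and $E(u)\ge\|Xu\|-2L_0(\theta^*)$. Fact 2 and (5) give
$$\frac{E(u)}r\ge\sqrt{n_0}-\sqrt\Delta-1-\sqrt{2\ell}-\frac{A\tau}r-\frac{C\sigma\sqrt n}\varepsilon .$$
Here $\sqrt{n_0}\ge(1-\eta/8)\sqrt n$ and $\sqrt\Delta\le\sqrt{n/(1+\eta)}\le(1-\eta/4)\sqrt n$. The last term is at most $\eta\sqrt n/16$ when $c$ is small. By (7), statement (8) holds once
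$$\eta\sqrt n\ge C\big(A\sqrt{\Lambda/(\eta n)}+\sqrt{\Lambda/\eta}\big),$$
and this follows from the hypothesis.

Initially $\theta^*\in\Theta$, and each stage preserves this property for the next. After the last stage the error is at most $\varepsilon$. The total failure probability is at most $(2+S(2K+4))e^{-\ell}\le\delta$. ∎

### A.4 Proof of Theorem 2

The feasible vectors in (1) form the set $[0,A]\cdot P$. Since $P$ is compact and avoids zero, $\operatorname{cone}P$ is closed, and $N^*=\mathbb E\operatorname{dist}^2(g,\operatorname{cone}P)$. For $t\ge0$, define the closed convex cone
$$\mathcal C_t=\{u:\ \langle v,u\rangle\le-t\|u\|\text{ for all }v\in P\}.$$
Then $\mathcal C_0$ is the polar of $\operatorname{cone}P$, so $N^*=\mathbb E\|\Pi_{\mathcal C_0}g\|^2$.

Let $u_0$ be the unit vector in the direction of the shortest element of $P$. Then $\langle v,u_0\rangle\ge\mu$ for all $v\in P$. The vector $(\mu g/\|g\|-u_0)/2$ lies in $\mathcal C_0$ and has norm at most one. Taking its inner product with $g$ gives $\sqrt{N^*}\ge\mu\,\mathbb E\|g\|/2\ge\mu\sqrt{d-1}/2$.

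**(a)** As $t\downarrow0$, the cones $\mathcal C_t$ increase. Their union is dense in $\mathcal C_0$, as one sees by subtracting small multiples of $u_0$. Hence $\mathbb E\|\Pi_{\mathcal C_t}g\|^2\uparrow N^*$, and Fact 3 applies to some $\mathcal C_t$ with $t>0$.

So with probability at least $1-\delta$, there is $u\in\ker X$ along which every $L_k$ has a negative directional derivative at $\theta^*$. A small step gives $\theta'$ and $\kappa>0$ with $X\theta'=y$ and $L_k(\theta')\le L_k(\theta^*)-\kappa$ for all $k$. Any solution $\theta_\alpha$ of joint training then satisfies
$$\sum_k\alpha_kL_k(\theta_\alpha)\le\sum_k\alpha_kL_k(\theta')\le\sum_k\alpha_kL_k(\theta^*)-\kappa\|\alpha\|_1 .$$
Since the losses are 1-Lipschitz, $\|\theta_\alpha-\theta^*\|\ge\kappa$.

**(b)** The projection of $g$ onto $\operatorname{cone}P$ has norm at most $\|g\|$, so it lies in $[0,\|g\|/\mu]\cdot P$. For $A=2\sqrt d/\mu$ this gives
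$$\Delta_A\le N^*+\mathbb E\big[\|g\|^2\mathbf 1\{\|g\|>2\sqrt d\}\big]\le N^*+\sqrt3\,d\,e^{-d/4}\le N^*+3 .$$
Now apply Theorem 1(b). ∎

### A.5 Proof of Theorem 3

**Part (a).** The idea is that one auxiliary loss reveals $\theta^*$, but only at points aligned with a hidden direction. The correct weights lead to such points, while the main-task data say too little about the direction.

Rescale so that $\varepsilon=1/2$. Take $K_\gamma$ large, and put
$$H=\min\{d,\ \Delta+A\sqrt{\log K}\},\qquad n'=n/(1+\sigma^2).$$
We first treat the case $\Delta<A\sqrt{\log K}$.

*The instances.* Set
$$M=\lfloor K^{1-\gamma}\rfloor,\quad q=\Big\lfloor\frac{K-2}M\Big\rfloor,\quad s=\Big\lfloor\min\Big\{\frac d2,\frac{A\sqrt{\log q}}{150}\Big\}\Big\rfloor,\quad h=\sqrt{\frac{M\log q}s}.$$
For large $K_\gamma$ we have $q\ge K^{\gamma/2}$, $Mq\le K\le s$, and $h\le1$. The query budget is at most $q^{M/64}$. Also $s/H$ is bounded below in terms of $\gamma$, so a small $c_\gamma$ ensures $n'\le s/2000$.

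Write $\theta=(p,u,z)\in\mathbb R^{Mq}\times\mathbb R^s\times\mathbb R^{d-Mq-s}$. Divide the coordinates of $p$ into $M$ blocks of size $q$, and choose one coordinate independently and uniformly from each block. Let the unit vector $a$ equal $M^{-1/2}$ on the chosen coordinates and zero elsewhere. Independently draw $u^*\sim N(0,I_s/s)$, and set $\theta^*=(ha,u^*,0)$.

Call the draw *valid* if $\|u^*\|\le2$. This has probability at least $3/4$, and it implies $\|\theta^*\|<3=6\varepsilon$. Define
$$F_0=\|(p,u)\|+\frac6h\|p\|,\qquad F_1=\|(p-ha,\,u-u^*)\|+\frac{12}h\langle a,p\rangle-3 .$$
The auxiliary losses are
$$\frac h{13}\max\{F_0,F_1\},\qquad\|z\|,\qquad|p_i-1|\quad(1\le i\le Mq),$$
padded with zero losses to reach $K$. All are convex and 1-Lipschitz.

*Valid draws belong to the class.* At $\theta^*$ we have $F_1=9>F_0$. Let $W=2\sqrt{s+Mq}$. Give weight $13W/h$ to the first loss, $2\sqrt d$ to the second, and $12Wa_i/h$ to $|p_i-1|$.

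The gradients of the losses $|p_i-1|$ then cancel the linear term of $F_1$. The weighted subdifferential at $\theta^*$ is therefore the product of the centered ball of radius $W$ in $(p,u)$ and the centered ball of radius $2\sqrt d$ in $z$. A standard Gaussian vector of dimension at most $d'$ satisfies $\mathbb E(\|g\|-2\sqrt{d'})_+^2\le2e^{-d'/2}$. So the expected squared distance to this product is at most one. The total weight is at most
$$\frac{25W\sqrt M}h+2\sqrt d\le\frac{71s}{\sqrt{\log q}}+2\sqrt d\le A .$$
Thus $\Delta_A\le1\le\Delta$.

*Queries outside a cap reveal nothing.* Let $U_a=\{\theta:\langle a,p\rangle>\|p\|/2\}$. For a valid draw and $\theta\notin U_a$, we have $F_1-F_0\le\|\theta^*\|-3<0$. So the first loss equals $hF_0/13$ in a neighborhood of $\theta$, and this function depends on neither $a$ nor $u^*$.

Define the *null run* by giving the learner the same data and random seed, but replacing the first loss by $hF_0/13$, with the query budget still enforced. Let $\mathcal E$ be the event that the null run queries a point of $U_a$. For a valid draw outside $\mathcal E$, the real and null runs coincide.

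*A fixed point is rarely in the cap.* Fix $p$ with $\|p\|=1$. Call a coordinate heavy if $p_i>1/(4\sqrt M)$. There are at most $16M$ heavy coordinates. If $a$ selects $J$ of them, then $\langle a,p\rangle\le1/4+\sqrt{J/M}$. So membership in $U_a$ requires $J>M/16$. The count $J$ is a sum of independent indicators with total mean at most $16M/q$. By the Chernoff bound,
$$\Pr_a(\theta\in U_a)\le(256e/q)^{M/16}\le q^{-M/32}.\tag{10}$$

*The data do not locate the cap.* Let $\mathbb P$ be the law of $(a,X,y)$ and the seed, without conditioning on validity. Here $y=hX_pa+X_uu^*+\xi$, where $X_p$ and $X_u$ are the column blocks of $X$. Let $\mathbb P_0$ be the law obtained by deleting the term $hX_pa$.

Under $\mathbb P_0$, the null run is independent of $a$. So (10) and a union bound give $\mathbb P_0(\mathcal E)\le q^{-M/64}$.

Given $(a,X)$, both laws of $y$ are Gaussian with covariance $\Gamma=X_uX_u^\top/s+\sigma^2I$. The vector $X_pa$ is standard Gaussian and independent of $X_u$. Hence
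$$D_{\rm KL}(\mathbb P\|\mathbb P_0)=\frac{h^2}2\,\mathbb E\operatorname{tr}\Gamma^{-1}.$$
If $\sigma\ge1$, then $\operatorname{tr}\Gamma^{-1}\le n/\sigma^2\le2n'$. If $\sigma<1$, then $n\le2n'\le s/1000$, and the mean of the inverse Wishart law gives $\mathbb E\operatorname{tr}\Gamma^{-1}\le sn/(s-n-1)\le4n'$. In both cases the divergence is at most $2h^2n'\le M\log q/1000$. Data processing applied to the indicator of $\mathcal E$ yields
$$\mathbb P(\mathcal E)\le\frac{D_{\rm KL}(\mathbb P\|\mathbb P_0)+\log2}{(M/64)\log q}\le\frac18 .$$

*The null run cannot estimate $u^*$.* Given $(a,X,y)$ and the seed, the output of the null run is fixed. The vector $u^*$ is conditionally Gaussian with covariance
$$\Sigma=I/s-X_u^\top\Gamma^{-1}X_u/s^2\preceq I/s .$$
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $X_uX_u^\top/s$. Their average has mean one, so Jensen's inequality gives
$$\mathbb E(1-\operatorname{tr}\Sigma)=\frac1s\,\mathbb E\sum_i\frac{\lambda_i}{\lambda_i+\sigma^2}\le\frac{n'}s\le\frac1{2000}.$$
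Thus $\operatorname{tr}\Sigma\ge1/2$, except with probability $1/1000$.

In that case, for any fixed $\hat u$, the variable $\|u^*-\hat u\|^2$ has conditional mean $\nu\ge1/2$ and conditional variance at most $4\nu/s$. By Chebyshev's inequality, it is at most $1/4$ with probability at most $32/s$.

Altogether, the probability that the draw is valid and the real run has error at most $1/2$ is at most $1/8+1/1000+32/s\le1/4$. Conditionally on validity it is at most $1/3$. So the learner fails on some instance of the class.

It remains to treat $\Delta\ge A\sqrt{\log K}$. Take $s=\lfloor\min\{d,\Delta\}/2\rfloor\ge H/5$, so that again $n'\le s/2000$. Drop the block $p$, and let every loss equal $\|z\|$. Then $\Delta_A\le s+1\le\Delta$, and the losses do not depend on $u^*$. The argument of the last step applies directly to the real run.

**Part (b).** Take $\theta^{(0)}=0$, $R_0=6\varepsilon$ and $\delta=1/3$. Then $\Lambda\le C\log K\le C\min\{d,A\sqrt{\log K}\}$. Apply Theorem 1(a) with budget $A$, or with budget $0$, for which $\Delta_{0,\varepsilon}=d$.

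**Part (c).** Let $\tau=\varepsilon/A$. Each $L_k(\theta^*)$ is within $6\varepsilon$ of $L_k(0)$. So a grid of at most $(13A)^K$ vectors contains one, $(b_k)_k$, with $0\le b_k-L_k(\theta^*)\le\tau$ for all $k$.

For each grid vector, use half of the data to minimize $\|X\theta-y\|$ subject to $\|\theta\|\le6\varepsilon$ and $L_k(\theta)\le b_k$ for all $k$, whenever this is feasible. The candidate from the correct vector has $D\le\tau$ and $E\le0$. By (9) with $r=\varepsilon/2$ and constant $\ell$, and the convexity argument after (8), it is within $\varepsilon/2$ of $\theta^*$ with probability at least $5/6$.

Select the candidate with the smallest unsquared loss on the other $n_1$ examples. Apply Fact 1 to two-point sets and take a union bound. With probability at least $5/6$, the excess validation loss of every candidate $\theta^*+u$ is within $C\|u\|\sqrt{K\log A}$ of $\sqrt{n_1}\varphi(\|u\|)$.

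The ratio $\varphi(r)/r$ is nondecreasing, and the sample size ensures $Cr\sqrt{K\log A}\le\sqrt{n_1}\varphi(r)/4$ for all $r\ge\varepsilon/2$. So the correct candidate has excess at most $\frac54\sqrt{n_1}\varphi(\varepsilon/2)\le\frac58\sqrt{n_1}\varphi(\varepsilon)$. Any candidate farther than $\varepsilon$ has excess at least $\frac34\sqrt{n_1}\varphi(\varepsilon)$, and is not selected. ∎

### A.6 Proof of Corollary 4

The modified algorithm is ARPD applied to the convex 1-Lipschitz losses $\tilde L_k(\theta)=\mathbb EL_k(\theta+\zeta)$. In this proof, $D$, $\omega$ and $\Delta_{A,\varepsilon}$ refer to these losses.

The laws $\nu_u=N(\theta^*+u,\varepsilon^2I/d)$ all have the same entropy, so
$$D_{\rm KL}(\nu_u\|p_\alpha)=I_\alpha+\sum_k\alpha_k[\tilde L_k(\theta^*+u)-\tilde L_k(\theta^*)]\le I_\alpha+\|\alpha\|_1D(u).$$
Put $J=I_\alpha+(\varepsilon\|\alpha\|_1)^{2/3}\Lambda^{1/3}$, $\lambda=\sqrt J/\varepsilon$ and $A=\|\alpha\|_1/\lambda$. Define
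$$\Psi(g)=\log\mathbb E_{\theta\sim p_\alpha}\exp\Big(\lambda\langle g,\theta-\theta^*\rangle-\frac{\lambda^2}2\|\theta-\theta^*\|^2\Big).$$
Then $\mathbb Ee^{\Psi(g)}=1$, so $\mathbb E\Psi(g)\le0$. For $\|u\|\le\varepsilon$, the Donsker–Varadhan inequality applied to $\nu_u$ gives
$$\lambda\langle g,u\rangle-\lambda^2\varepsilon^2\le\Psi(g)+I_\alpha+\|\alpha\|_1D(u).$$
Maximizing over $u$ yields $\sqrt J\,\omega_{A,\varepsilon}(g)\le\Psi(g)+2J$, so $\mathbb E\omega_{A,\varepsilon}\le2\sqrt J$.

The function $\omega_{A,\varepsilon}$ is 1-Lipschitz, so its variance is at most one. Hence $\Delta_{A,\varepsilon}\le4J+1$. Also $A\sqrt\Lambda=\varepsilon\|\alpha\|_1\sqrt{\Lambda/J}\le J$. Theorem 1(a) completes the proof. ∎

### A.7 Proof of Theorem 5

Use $n$ examples to form $L_0(f)=\frac1n\sum_j(f_{i_j}-y_j)^2$, and let $c_i$ count the occurrences of index $i$ among them. In the inner product of $\|\cdot\|_N$, the gradient of $L_0$ on $[0,1]^N$ has norm at most $G=\frac2n(N\sum_ic_i^2)^{1/2}$. Since $\mathbb E\sum_ic_i^2\le n+n^2/N$, we have $\mathbb EG\le2\sqrt{1+N/n}$.

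For a fresh example $(i,y)$ and the current iterate $f$, let $g_t$ equal $N(f_i-y)$ in coordinate $i$ and zero elsewhere. Its mean is $f-f^*$. Its inner product with $v$ is $v_i(f_i-y)$, which has second moment at most $\|v\|_N^2$.

Apply Lemma 1 to $L_0/G,L_1,\dots,L_K$ with $\Theta=\mathcal F$, $R=1/2$, $V=1$, $m=n$ and $\ell=\log((2K+3)n)$. Except with probability $1/n$, the average iterate satisfies $\hat f\in\mathcal F_\tau$ and $L_0(\hat f)-L_0(f^*)\le G\tau$. On this event,
$$\|\hat f-f^*\|_N^2\le G\tau+\sup_{f\in\mathcal F_\tau}\Big\{\|f-f^*\|_N^2-[L_0(f)-L_0(f^*)]\Big\}.$$
The expression in braces is a centered empirical process, and its supremum is nonnegative because $f^*\in\mathcal F_\tau$. By symmetrization and the contraction inequality for the 2-Lipschitz squared loss, the supremum has mean at most $4\mathfrak R_n(\mathcal F_\tau)$. On the failure event the error is at most one. Taking expectations proves the theorem. ∎
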